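# Minimax Risk Bounds for Graph Convolutional Networks with Unbounded Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive node prediction, a learner sees a graph, all node features and $m$ random labels, and must predict the remaining labels. We study how the graph governs this problem for graph neural networks with $L$ hidden layers, smooth activations, bounded spectral norms and unlimited width. We introduce an explicit functional of the graph that bounds the generalization gap on every graph, up to logarithmic factors. We prove a matching minimax lower bound on every graph that splits into small parts, which includes large planar graphs. We then give two applications to graph convolutional networks with activations such as GELU or softplus. On a random scale-free graph with degree exponent $2+\beta$ and at least $m^2$ nodes, the minimax excess risk is
$$\widetilde\Theta\big(m^{-\min\{1/2,\ \beta/(\beta+\lceil L/2\rceil)\}}\big).$$
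Over all graphs whose degrees have a bounded moment of order $1+\beta$, the same formula holds with $L$ in place of $\lceil L/2\rceil$. Heavy-tailed degrees therefore put the depth into the exponent of the learning rate.

## 1 Introduction

A basic goal in the theory of graph neural networks (GNNs) is to explain how the structure of a graph affects the number of labels needed to learn on it. The natural framework is transductive learning [20], where the labeled nodes are sampled without replacement from one fixed graph. Its general tools include transductive Rademacher complexity [7] and localized bounds [18, 22]. Recently, [2] studied unbounded losses in this framework, with an application to GNNs trained on few labels.

For node prediction, [8, 15] bound the transductive Rademacher complexity through norms of the graph filter and the features, and [5] studies nonparametric rates. The works closest to ours are [17] and [2]. Both assume bounded features, bounded spectral norms and a Hölder smooth activation. Their bounds contain a Lipschitz constant, which [17] controls through the maximum degree, and the proof in [2] also carries the square root of the number of parameters. For graph-level prediction, [10] gives upper and lower bounds in terms of the spectral norm of the diffusion matrix, using Frobenius norms of the weights.

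Without a graph, [21] showed that spectral norms cannot control wide ReLU networks, but do control certain networks with analytic activations. Further size-independent bounds under Frobenius constraints appear in [14].

These results do not determine the rate on graphs with heavy-tailed degrees. There the maximum degree grows polynomially with the graph, while the normalized adjacency matrix always has spectral norm one.

In this paper we determine that rate. The mechanism is as follows. With symmetric normalization, a hub of degree $\Delta$ can receive a message of norm about $\sqrt\Delta$. This is enough to drive $\Delta$ neurons into their nonlinear range, and it multiplies the capacity of the network by $\Delta$. The factor is gained again whenever the message returns to a hub.

Section 2 fixes the setting. Section 3 states the bounds for a given graph, and Section 4 applies them to heavy-tailed degrees. The proofs are in the appendices. Our contributions are:

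- We bound the generalization gap by a computable functional $\Phi_m$ of the propagation matrix. The bound does not depend on the width or the feature dimension, and the loss may be unbounded.
- We prove a matching lower bound for all learners. It implies that, on every graph, $\Phi_m$ is the best bound obtainable from local neighborhood statistics, up to logarithms.
- We find the minimax exponent on random scale-free graphs and under a degree moment condition. To our knowledge, these are the first sharp rates for graph convolutional networks (GCNs) with heavy-tailed degrees.

## 2 Preliminaries for Transductive Learning

Let $V$ be a set of $N$ nodes with features $x_v$ and real labels $y_v$. A uniformly random set of $m$ nodes is labeled, and the other $u=N-m$ nodes form the test set. We assume $3\le m\le u$. For $f:V\to\mathbb R$, let $\hat R_m(f)$, $R_u(f)$ and $R_N(f)$ be the averages of $\ell(f(v),y_v)$ over the training set, the test set and $V$.

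For real functions on $V$ we write $\langle f,g\rangle=N^{-1}\sum_v f(v)g(v)$ and $\|f\|_p^p=N^{-1}\sum_v|f(v)|^p$. A norm without subscript is Euclidean or spectral.

A *propagation matrix* $S$ is a nonnegative $N\times N$ matrix with no zero row. For a graph, let $A$ be the adjacency matrix with a loop added at each node. Let $d_v\ge1$ be its row sums and $D=\mathrm{diag}(d_v)$. The GCN of [11] uses $S=\tilde A=D^{-1/2}AD^{-1/2}$, for which $\|\tilde A\|=1$. Mean aggregation uses $D^{-1}A$, and sum aggregation uses $A$.

A network with $L\ge1$ hidden layers computes
$$H_0(v)=x_v,\qquad Z_l(v)=W_l\sum_{v'}S_{vv'}H_{l-1}(v'),\qquad H_l(v)=\phi(Z_l(v)),$$
where $\phi$ acts coordinatewise. Its output is the scalar $f(v)=Z_{L+1}(v)$.

**Assumption 1.** We have $\|x_v\|\le1$ and $\|W_l\|\le B$. The loss is 1-Lipschitz in its first argument.

**Assumption 2.** The activation is continuously differentiable with $\phi(0)=0$. For some $P\ge1$ and $\alpha\in(0,1]$, we have $|\phi'|\le P$ and $|\phi'(z)-\phi'(0)|\le P|z|^\alpha$.

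**Assumption 3 (for lower bounds only).** For all $z\ge0$,
$$\phi'(z)+\phi'(-z)\ge 1/P,\qquad \phi'(z)-\phi'(-z)\ge \min\{1,z^\alpha\}/P.$$

**Remark 1.** GELU, SiLU, ELU and the centered softplus satisfy Assumptions 2 and 3 with $\alpha=1$. For general $\alpha$, so does the smoothed ReLU $z/2+\frac12\int_0^{|z|}\min\{1,s^\alpha\}\,ds$.

Let $\mathcal F$ be the set of outputs of all such networks, of all widths. The generalization gap is
$$\mathrm{Gap}=\sup_{f\in\mathcal F}\big|R_u(f)-\hat R_m(f)-R_u(0)+\hat R_m(0)\big|.$$
The last two terms cancel for the logistic and hinge losses. The minimax excess risk is
$$\mathcal E_m(S)=\inf_{\hat y}\ \sup_{x,y}\ \mathbb E\Big[R_u(\hat y)-\inf_{f\in\mathcal F}R_u(f)\Big].$$
Here the features may have any dimension. The learner $\hat y$ sees $S$, all features and the training labels, and may output arbitrary predictions.

The excess risk of any trained network in $\mathcal F$ is at most $2\,\mathrm{Gap}$ plus its optimization error. Hence $\mathcal E_m(S)\le2\sup_{x,y}\mathbb E\,\mathrm{Gap}$.

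The positive constants $c,C$ may change from line to line. They depend only on $L,B,P,\alpha$ and, in the applications, on the fixed parameters of the graph model.

## 3 Risk Bounds on a Given Graph

Put $\rho_l=S^l\mathbf 1$. Changing the features from $x$ to $x'$ gives, by induction on $l$,
$$\|Z_l(v)-Z'_l(v)\|\le C\sum_{v'}(S^l)_{vv'}\|x_{v'}-x'_{v'}\|.\tag{1}$$
In particular $\|Z_l(v)\|\le C\rho_l(v)$.

**Definition 1.** A *profile* is a vector $t\in\{1,2,4,\dots\}^L$, and $|t|=t_1\cdots t_L$. Set $\lambda_1(\rho)=1$, and $\lambda_\tau(\rho)=\min\{1,(\rho/\tau)^\alpha\}$ for $\tau>1$. Define
$$\psi_t=S\Lambda_LS\cdots\Lambda_1S\mathbf 1,\qquad \Lambda_l=\mathrm{diag}\big(\lambda_{t_l}(\rho_l(v))\big),$$
$$\Phi_m(S)=\sup_t\ \max\big\{\langle\psi_t,a\rangle:\ a\in[0,1]^V,\ \|a\|_2\le|t|/\sqrt m\big\}.$$
We write $\Phi_m(S;U)$ when $a$ is also required to vanish outside $U\subseteq V$.

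Informally, layer $l$ can multiply the capacity by $t_l^2$ at the price of damping the signal by $\Lambda_l$. The vector $\psi_t$ is the signal that reaches the output.

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every propagation matrix, all features and all labels,*
$$\mathbb E\,\mathrm{Gap}\le C(\log m)^{4L+1}\,\Phi_m(S).$$
*Moreover, for every $q\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Gap}\le C(\log m)^{4L+1}\,\Phi_m(S)+C\delta^{-1/q}\sqrt{q/m}\ \|\rho_{L+1}\|_q .$$

Given a partition of $V$, call $v$ *interior* if every $v'$ with $(S^{L+1})_{vv'}>0$ lies in the same part as $v$.

**Theorem 2 (Lower bound).** *Suppose Assumptions 1–3 hold and $\ell(z,y)=|z-y|$. Take any partition of $V$ into parts of size at most $N/m$, and let $V^\circ$ be its set of interior nodes. Then*
$$\mathcal E_m(S)\ge c\,\Phi_m(S;V^\circ).$$

**Corollary 1.** *Under the assumptions of Theorem 2,*
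$$c\,\Phi_m(S)\le\mathcal E_m(S)\le C(\log m)^{4L+1}\Phi_m(S)$$
*in each of the following cases.*

*(a) $S$ is supported on a graph whose components have at most $N/m$ nodes.*

*(b) $S=\tilde A$ for a planar graph with $N\ge Cm^2d_{\max}^{2L+3}$.*

**Remark 2.** Replace any graph by $m$ disjoint copies of itself. This preserves $\Phi_m$, the distribution of local neighborhoods and the empirical spectral distribution, and case (a) applies. So on no graph can a bound for $\mathcal E_m$ that uses only these statistics beat Theorem 1 by more than a polylogarithmic factor.

**Remark 3.** Only profiles with $|t|<2\sqrt m$ matter, because halving an entry can only increase $\psi_t$. Thus $\Phi_m$ is computed with polylogarithmically many multiplications by $S$. Mean aggregation has $\Phi_m\asymp m^{-\alpha/2}$ on every graph. Sum aggregation with all $d_v=d$ has
$$\Phi_m\asymp d^{L+1}\min\{1,(d^{L(L+1)}/m)^{\alpha/2}\}.$$

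## 4 Minimax Rates with Heavy-Tailed Degrees

We now take $S=\tilde A$. The link to the degrees is a weighted count of walks, which may use loops:
$$\mathcal M_s=\frac1N\sum_{v_0\sim v_1\sim\dots\sim v_{L+1}}\ \prod_{l=1}^Ld_{v_l}^{\,s-1}.$$

**Proposition 1.** *For every graph and every $0<s\le\alpha/(2-\alpha)$,*
$$\Phi_m(\tilde A)\le\Big(\frac{\mathcal M_s}{m^s}\Big)^{1/(1+s)},\qquad \mathcal M_s\le\frac1N\sum_vd_v^{1+Ls}.$$

### 4.1 Random scale-free graphs

Fix $\beta,\zeta>0$ and put $\theta_i=(N/i)^{1/(1+\beta)}$ for $i\le N$. The Chung–Lu graph [6] joins $i\ne j$ independently with probability $p_{ij}=\min\{1,\zeta\theta_i\theta_j/N\}$. Its degrees follow a power law with exponent $2+\beta$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\ell$ is the absolute loss. Let $m\to\infty$ with $N\ge m^2$. With probability tending to one over the graph,*
$$c\,m^{-r}\le\mathcal E_m(\tilde A)\le C(\log m)^{5L+4}\,m^{-r},\qquad r=\min\Big\{\frac\alpha2,\ \frac{\beta}{\beta+\lceil L/2\rceil}\Big\}.$$

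**Remark 4.** The exponent $\alpha/2$ is present even without edges. The second exponent is the effect of the graph. For $\alpha=1$, the exponent $1/2$ survives exactly when $\lceil L/2\rceil\le\beta$.

For example, take degree exponent 3. A GCN with two or three convolution layers has rate $m^{-1/2}$, one with four or five has rate $m^{-1/3}$, and so on. For degree exponents below 3, even the two-layer GCN is polynomially slower than $m^{-1/2}$. By Remark 3, mean aggregation has no such slowdown.

### 4.2 Graphs with a bounded degree moment

For $\beta>0$, let $\mathcal G_\beta$ be the set of graphs on $N$ nodes with $N^{-1}\sum_vd_v^{1+\beta}\le2$.

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\ell$ is the absolute loss. For $m\ge C$ and $N\ge m^2$,*
$$c\,m^{-r}\le\max_{\mathcal G_\beta}\mathcal E_m(\tilde A)\le C(\log m)^{4L+1}\,m^{-r},\qquad r=\min\Big\{\frac\alpha2,\ \frac\beta{\beta+L}\Big\}.$$

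**Remark 5.** In a random graph, a message needs two steps to return to a hub. When hubs form cliques, it can stay among hubs at every layer. This accounts for $\lceil L/2\rceil$ versus $L$. A bounded average degree alone gives no rate: for $m$ disjoint stars with $m$ leaves each, Corollary 1(a) gives $\mathcal E_m\ge c$.

**Remark 6.** The upper bounds in Theorems 3 and 4 hold for every 1-Lipschitz loss and all $N\ge2m$. We also prove the lower bounds with the second exponent for the logistic and hinge losses with labels $\pm1$. So both theorems are sharp for node classification whenever the graph term dominates. All lower bounds use width and feature dimension $O(m)$.

## 5 Conclusion

We described the minimax risk of wide, spectrally bounded GNNs through one functional of the graph, and derived the sharp exponents for heavy-tailed degrees. Our lower bounds use worst-case features and leave a polylogarithmic gap. We have not determined the rate on scale-free graphs when $m$ is comparable to $N$. We also do not characterize the risk on an individual dense expander, where $\Phi_m$ need not be tight.

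## A Additional Definitions and Lemmata

We use the following published results.

**Fact 1** ([9]; see [18] for the vector form). Let $F$ be convex and continuous on $\mathbb R^N$. Its expectation at the sum of $m$ vectors sampled without replacement from a finite list is at most its expectation under sampling with replacement.

**Fact 2** ([1]). Let $T\subseteq[-1,1]^m$. A set $I\subseteq[m]$ is $\gamma$-shattered if there are levels $s_i$ such that, for every choice of signs $\epsilon_i$, some $g\in T$ has $\epsilon_i(g_i-s_i)\ge\gamma$ on $I$. Suppose $\gamma\le1$ and every $(\gamma/4)$-shattered set has size at most $d$. Then $T$ has an $\ell_\infty$ cover of radius $\gamma$ and log-cardinality at most $C(1+d)\log^2(2m/\gamma)$.

**Fact 3** ([4, Theorem 2]). Let $Q$ be a function of independent variables $\xi_i$, and let $Q_i$ be its value after resampling $\xi_i$. Put $V^+=\sum_i\mathbb E[(Q-Q_i)_+^2\mid\xi]$. For $q\ge2$,
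$$\|(Q-\mathbb EQ)_+\|_{L_q}^2\le3q\|V^+\|_{L_{q/2}}.$$

**Fact 4** ([13]). A planar graph on $N$ nodes has a set of $O(\sqrt{Nm})$ nodes whose removal leaves components of size at most $N/m$.

Below, $\epsilon_i$ are independent uniform signs and $K=\lceil\log_2m\rceil$. Vectors of different dimensions are embedded in $\ell_2$ by padding with zeros. A *weight* is a positive function on $V$. A class $\mathcal H$ of maps $V\to\ell_2$ has *envelope* $\kappa$ if $\|h(v)\|\le\kappa(v)$ for all $h$ and $v$.

**Definition 2.** For a weight $w$, the class $\mathcal H$ is *$w$-simple* if for all $v_1,\dots,v_m\in V$, not necessarily distinct, and all $a\in\mathbb R^m$,
$$\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\epsilon_ia_ih(v_i)\Big\|\le\Big(\sum_ia_i^2w(v_i)^2\Big)^{1/2}.$$
For weights $w_0,\dots,w_K$, it is *$(w_k)$-tame* if the following holds for each $k$. Every $h\in\mathcal H$ has an approximation $h^k$ with $\|h(v)-h^k(v)\|\le w_k(v)$ for all $v$, and the class $\{h^k\}$ is $2^kw_k$-simple.

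This trade-off between error and complexity is modeled on real interpolation [3]. Three properties are immediate:

- A $w$-simple class has envelope $w$.
- A class with envelope $w$ is $\sqrt m\,w$-simple.
- A sum of $j$ classes that are $w$-simple is $jw$-simple.

**Lemma 1 (Propagation).** *If $\mathcal H$ is $(w_k)$-tame, then $\{WSh:\ h\in\mathcal H,\ \|W\|\le B\}$ is $(BSw_k)$-tame.*

*Proof.* Approximate $WSh$ by $WSh^k$. The error is at most $BSw_k$, and $W$ costs a factor $B$ in Definition 2. It remains to show that $S$ maps a $w$-simple class to an $Sw$-simple class.

Given $v_1,\dots,v_m$, draw $v_i'$ independently with $\mathbb P(v_i'=v)=S_{v_iv}w(v)/(Sw)(v_i)$. Then
$$a_i(Sh)(v_i)=\mathbb E[a_i'h(v_i')],\qquad a_i'=a_i(Sw)(v_i)/w(v_i').$$
Apply Jensen's inequality, and then Definition 2 conditionally on the $v_i'$. The claim follows because $a_i'w(v_i')=a_i(Sw)(v_i)$. ∎

The next lemma passes from Rademacher averages to $\ell_\infty$ covers, as [16] does for smooth losses.

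**Lemma 2 (Quadratic contraction).** *Let $\mathcal H$ be $w$-simple with envelope $\kappa$. For each $v$, let $\chi_v$ be absolutely continuous, with $\chi_v(0)=0$ and $|\chi_v'(z)|\le b(v)|z|$ almost everywhere. Then the class of maps $v\mapsto\chi_v(h(v))$, with $\chi_v$ acting coordinatewise, is $C(\log m)^2\,b\kappa w$-simple.*

*Proof.* Fix the $v_i$ and $a_i$. Let $T\subseteq[-1,1]^m$ consist of the vectors $(h_j(v_i)/w(v_i))_{i\le m}$, over all $h\in\mathcal H$ and all coordinates $j$. If $I$ is $\gamma$-shattered, then
$$\gamma|I|\le\mathbb E\sup_{g\in T}\sum_{i\in I}\epsilon_ig_i\le\sqrt{|I|}.$$
So $|I|\le\gamma^{-2}$. By Fact 2, for $1\le k\le K$ there is a $2^{-k}$-cover of $T$ with log-cardinality at most $C4^k\log^2m$.

For $g\in T$, take a nearest point of this cover. Move each of its coordinates toward zero by $2^{-k}$, stopping at zero, and call the result $\pi_kg$. Put $\pi_0g=0$. Then
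$$|(\pi_kg)_i|\le|g_i|,\qquad |(\pi_kg)_i-g_i|\le2^{1-k}.$$

Define
$$\Psi(g)=\big(a_i\chi_{v_i}(w(v_i)g_i)\big)_{i\le m},\qquad |g|_*^2=\sum_ia_i^2b(v_i)^2w(v_i)^4g_i^2.$$
Since $|\chi_v(z)-\chi_v(z')|\le b(v)\max\{|z|,|z'|\}|z-z'|$, we have
$$\|\Psi(\pi_kg)-\Psi(\pi_{k-1}g)\|\le6\cdot2^{-k}|g|_*,\qquad \|\Psi(g)-\Psi(\pi_Kg)\|\le2^{1-K}|g|_*.$$
The $k$-th increment takes at most $\exp(C4^k\log^2m)$ values. Let $Y_k$ be the maximum of $|\epsilon^\top z|/\|z\|$ over its nonzero values $z$, or zero if there are none. The sub-Gaussian maximal inequality gives $\mathbb EY_k\le C2^k\log m$.

Put $Y=2+6\sum_{k=1}^K2^{-k}Y_k$. Then $\mathbb EY\le C\log^2m$, and
$$|\epsilon^\top\Psi(g)|\le Y|g|_*\qquad\text{for all }g\in T.$$
Square this inequality and sum over the coordinates $j$ of one map $h$. This gives
$$\Big\|\sum_i\epsilon_ia_i\chi_{v_i}(h(v_i))\Big\|^2\le Y^2\sum_ia_i^2b(v_i)^2w(v_i)^2\|h(v_i)\|^2 .$$
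Use the envelope, take square roots, and take expectations. ∎

**Lemma 3 (Activation).** *Let $\mathcal H$ be $(w_k)$-tame with a positive envelope $\kappa\le w_0$. Then $\phi(\mathcal H)$ is $(w_k')$-tame, where*
$$w_k'=C(\log m)^3\sum_{i=0}^k\lambda_{2^i}(\kappa)\,w_{k-i}.$$

*Proof.* First reset $h^k(v)$ to zero at the nodes where $w_k(v)>\kappa(v)$. The error bound still holds. Simplicity is preserved because this set of nodes does not depend on $h$. Now every approximation has envelope $2\kappa$.

Write $\chi(z)=\phi(z)-\phi'(0)z$, so that $|\chi'(z)|\le2P\min\{1,|z|^\alpha\}$. Split $\chi$ into scales:
$$\chi_{i,v}(z)=\int_0^z\chi'(s)\,\mathbf 1\{2^{-i-1}\kappa(v)<|s|\le2^{-i}\kappa(v)\}\,ds.$$
Suppressing $v$ in $\kappa(v)$, we have almost everywhere
$$|\chi_{i,v}'(z)|\le2P\lambda_{2^i}(\kappa)\min\{1,\,2^{i+1}|z|/\kappa\}.\tag{2}$$
For $|z|\le\kappa$ we also have $|\chi(z)-\sum_{i<k}\chi_{i,v}(z)|\le2P\lambda_{2^k}(\kappa)|z|$.

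At level $k$, approximate $\phi(h(v))$ by
$$\phi'(0)h^k(v)+\sum_{i=0}^{k-1}\chi_{i,v}(h^{k-i}(v)).$$
The error is at most
$$Pw_k+2P\sum_{i<k}\lambda_{2^i}(\kappa)w_{k-i}+2P\lambda_{2^k}(\kappa)\kappa\le w_k'.$$
The linear term is $P2^kw_k$-simple. By (2) and Lemma 2, the $i$-th nonlinear term is simple with weight
$$C(\log m)^2\cdot\frac{2^i\lambda_{2^i}(\kappa)}{\kappa}\cdot\kappa\cdot2^{k-i}w_{k-i}=C(\log m)^2\,2^k\lambda_{2^i}(\kappa)w_{k-i}.$$
There are at most $K+1$ terms, so their sum is $2^kw_k'$-simple. ∎

For $U\subseteq V$, define $\psi_t^U$ as in Definition 1, with $\mathbf 1_U$ replacing $\mathbf 1$ both in the product and in each $\rho_l$. The next lemma builds a network that realizes this signal. The merging step adapts the sign-matrix construction of [21].

**Lemma 4 (Realizing a profile).** *Suppose Assumptions 1–3 hold. Let $t$ be a profile and $M=|t|^2$. There are unit vectors $x^1,\dots,x^M$ and, for each $\sigma\in\{\pm1\}^M$, admissible weight matrices of size at most $CM\times CM$, with the following property. If the features equal $x^g$ on a set $U$ and zero elsewhere, the output is $\sigma_gF_U$. Here $F_U\ge c\,\psi_t^U$, and $F_U$ does not depend on $\sigma$ or $g$.*

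*Proof.* Identify $g$ with $(g_1,\dots,g_L)$, where $g_l\in[t_l^2]$. Let $\mathbf e_l=e_{g_l}\otimes\dots\otimes e_{g_L}$, a standard basis vector, and let $\mathbf e_{L+1}=1$.

We maintain a linear image of $H_{l-1}(v)$, called the state. It consists of:

- the *carrier* blocks $p_l(v)\mathbf e_j$, for $j=l,\dots,L$;
- two *signal* blocks indexed by $\pm$. Block $\sigma_g$ equals $q_l(v)\mathbf e_l$, and the other is zero.

The amplitudes $p_l,q_l$ will be nonnegative and independent of $\sigma$ and $g$.

Take $x^g=(L+1)^{-1/2}(\mathbf e_1,\dots,\mathbf e_L,\mathbf e_1)$. An isometry sends coordinate $g$ of the last block to signal block $\sigma_g$. This is the only use of $\sigma$, and it gives $p_1=q_1=(L+1)^{-1/2}\mathbf 1_U$.

Propagation commutes with linear maps of the coordinates. In layer $l$ we propagate the state and multiply it by $B/6$. The amplitudes become $p=(B/6)Sp_l$ and $q=(B/6)Sq_l$. We then use two operations.

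*Copying.* For a block $z$, use the neurons $(z,-z)$ and read out $\phi(z)-\phi(-z)$. By Assumption 3, a nonnegative amplitude is multiplied by at least $1/P$. We copy all carriers with $j>l$. If $t_l=1$, we also copy both signals.

*Merging.* If $t_l>1$, let $\mathsf H$ be a Hadamard matrix of order $k=t_l^2$, and put
$$E=\frac1{\sqrt{2k}}\begin{pmatrix}\mathsf H\\-\mathsf H\end{pmatrix}\otimes I,\qquad E'=\frac1{\sqrt{2k}}\mathbf 1_{2k}^\top\otimes I .$$
Both have norm one. Moreover $E'\phi(E\,z\mathbf e_l)=\Theta(z)\mathbf e_{l+1}$ for scalar $z$, where
$$\Theta(z)=\sqrt{k/2}\,\big[\phi(z/\sqrt{2k})+\phi(-z/\sqrt{2k})\big].$$
Let $z_0=p\,\mathbf e_l$ be carrier $l$, and let $z_\pm$ be the signals. Use the neurons $Ez_0$ and $E(z_0+z_\pm)$, and read out
$$E'\phi(E(z_0+z_\pm))-E'\phi(Ez_0).$$
The zero signal stays zero. By Assumption 3, the other has amplitude
$$q_{l+1}=\Theta(p+q)-\Theta(p)\ge c\,q\min\{1,(p/t_l)^\alpha\}.$$

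The map from the state to the neurons has norm at most 3, and the readout has norm at most 2. The matrix $W_l$ is $B/6$ times the first map composed with the preceding readout, so $\|W_l\|\le B$. The output layer takes $B/6$ times the difference of the two signals, so $F_U=(B/6)Sq_{L+1}$.

By induction $Sp_l\ge cS^l\mathbf 1_U$. Hence $q_{l+1}\ge c\,\lambda_{t_l}(S^l\mathbf 1_U)\,Sq_l$ in both cases, and $F_U\ge c\,\psi_t^U$. ∎

## B Proofs of Section 3

**Proof of Theorem 1.** The single map $v\mapsto x_v$ is 1-simple, hence $(2^{-k})$-tame. Apply Lemmas 1 and 3 alternately, with the envelopes $C\rho_l$ from (1). Note that $\lambda_\tau(C\rho)\le C\lambda_\tau(\rho)$ for $C\ge1$. At each layer $w_0$ is a multiple of $\rho_l$, so enlarging the constant ensures $\kappa\le w_0$. We find that $\mathcal F$ is $(w_k)$-tame with
$$w_k=C(\log m)^{3L}\sum_{|t|\le2^k}\frac{|t|}{2^k}\,\psi_t .\tag{3}$$

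Decompose
$$f=f^0+\sum_{k=1}^K(f^k-f^{k-1})+(f-f^K).$$
We have $w_{k-1}\le2w_k$ and $2^K\ge\sqrt m$. So each of the $K+2$ terms ranges over a class $\mathcal H$ that, for some $k\le K$, has envelope $3w_k$ and is $3\cdot2^kw_k$-simple.

Let $\xi_1,\dots,\xi_m$ be independent uniform nodes. For any splitting $w_k=w'+w''$, write $h=(w'/w_k)h+(w''/w_k)h$. Use the envelope for the first part and simplicity for the second. This gives
$$\frac1m\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\epsilon_ih(\xi_i)\Big|\le3\inf_{w_k=w'+w''}\Big(\|w'\|_1+\frac{2^k}{\sqrt m}\|w''\|_2\Big).$$
By duality, the infimum equals the maximum of $\langle w_k,a\rangle$ over $\|a\|_\infty\le1$ and $\|a\|_2\le2^k/\sqrt m$. We may take $a\ge0$.

For each $t$ in (3), the function $(|t|/2^k)a$ is feasible in Definition 1. There are at most $(K+1)^L$ such profiles. Summing over profiles and terms,
$$\frac1m\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\epsilon_if(\xi_i)\Big|\le C(\log m)^{4L+1}\Phi_m(S).\tag{4}$$

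We now use Hoeffding's reduction, as in [18, 2]. Let $g_f(v)=\ell(f(v),y_v)-\ell(0,y_v)$, and put
$$Q=\sup_{f\in\mathcal F}\Big|\frac1m\sum_ig_f(\xi_i)-\langle g_f,\mathbf 1\rangle\Big|.$$
Let $Q'$ be the same quantity for the training sample. Since $R_u-\hat R_m=(N/u)(R_N-\hat R_m)$, we have $\mathrm{Gap}\le2Q'$. Symmetrization and contraction [12, Theorem 4.12] bound $\mathbb EQ$ by four times (4). The supremum is a convex function of the vector of sample counts, so Fact 1 gives $\mathbb EQ'\le\mathbb EQ$. This proves the first claim.

Fact 1 also gives $\mathbb E(Q'-\mathbb EQ)_+^q\le\mathbb E(Q-\mathbb EQ)_+^q$. Since $|g_f|\le C\rho_{L+1}$, we have $\|V^+\|_{L_{q/2}}\le C\|\rho_{L+1}\|_q^2/m$. Fact 3 and Markov's inequality give the second claim. ∎

**Proof of Theorem 2.** We use Assouad's method [19]. Fix a profile $t$ and a feasible $a$ supported on $V^\circ$, and let $M=|t|^2$. Then $\sum_va(v)^2\le MN/m$, and each part contributes at most $N/m$ to this sum. Assign the parts one at a time to the currently lightest of $M$ groups. Every group then has $\sum a(v)^2\le2N/m$.

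Give all nodes of group $g$ the feature $x^g$ from Lemma 4, and let $f_\sigma$ be the resulting outputs. Write $g(v)$ for the group of $v$. By (1), $f_\sigma(v)=\sigma_{g(v)}F_V(v)$ on $V^\circ$. Put $b(v)=\max_\sigma|f_\sigma(v)|$, which equals $F_V(v)$ on $V^\circ$.

Draw $\sigma$ uniformly. Given $\sigma$, draw independent signs $\eta_v$ with mean $\sigma_{g(v)}a(v)/6$, and set $y_v=b(v)\eta_v$. Clipping can only help the learner, so assume $|\hat y_v|\le b(v)$. For $|z|\le b(v)$,
$$\mathbb E\big[|z-y_v|\mid\sigma\big]=b(v)-\sigma_{g(v)}a(v)z/6.$$

Condition on the split. Let $\mathrm{TV}_g$ be the total variation distance between the laws of the training labels in group $g$ under $\sigma_g=1$ and $\sigma_g=-1$. At a test node $v$, the expected loss of the learner exceeds that of $f_\sigma$ by
$$\frac{a(v)}6\Big(F_V(v)-\mathbb E[\sigma_{g(v)}\hat y_v]\Big)\ge\frac{a(v)}6F_V(v)\big(1-\mathrm{TV}_{g(v)}\big).$$

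A training node $v'$ in the group contributes at most $a(v')^2/9$ to the Kullback–Leibler divergence between the two laws. Given that $v$ is a test node, any other node is labeled with probability at most $2m/N$. So the conditional expectation of the divergence is at most $4/9$. By the inequalities of Pinsker and Jensen, that of $\mathrm{TV}_{g(v)}$ is below $1/2$.

Each node is a test node with probability $u/N$. The expected excess risk is therefore at least $\langle a,F_V\rangle/12\ge c\langle a,\psi_t\rangle$. The supremum over labelings is at least this average. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1. In case (a), partition into components, so that $V^\circ=V$.

In case (b), apply Fact 4. Take as parts the remaining components and the removed nodes as singletons. A node that is not interior lies within distance $L+1$ of a removed node, so there are at most $C\sqrt{Nm}\,d_{\max}^{L+1}$ such nodes. Since $\tilde A\sqrt d=\sqrt d$, we have $\psi_t\le\rho_{L+1}\le\sqrt d$. Hence
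$$\Phi_m(\tilde A;V^\circ)\ge\Phi_m(\tilde A)-C\sqrt{m/N}\,d_{\max}^{L+3/2}.$$
At least half the nodes of a planar graph have $d_v\le14$, and $\rho_{L+1}(v)\ge d_v^{-L-1}$. Taking $t=(1,\dots,1)$ and $a=m^{-1/2}\mathbf 1$ gives $\Phi_m(\tilde A)\ge c/\sqrt m$. The assumption on $N$ now yields $\Phi_m(\tilde A;V^\circ)\ge\Phi_m(\tilde A)/2$. ∎

## C Proofs of Section 4

### C.1 Common ingredients

**Proof of Proposition 1.** Let $r=s/(1+s)\le\alpha/2$. Since $\rho_l\le\sqrt d$ and $d\ge1$, we have $\lambda_\tau(\rho_l)\le d^r\tau^{-2r}$. Let $(X_l)$ be the random walk with transition matrix $D^{-1}A$. From $\tilde A=D^{1/2}(D^{-1}A)D^{-1/2}$ we get
$$\psi_t\le|t|^{-2r}w,\qquad w(v)=\sqrt{d_v}\ \mathbb E_v\prod_{l=1}^Ld_{X_l}^{\,r}.$$
A feasible $a$ satisfies $\|a\|_{1/r}\le\|a\|_2^{2r}\le|t|^{2r}m^{-r}$. Hölder's inequality gives $\Phi_m\le m^{-r}\|w\|_{1+s}$. By Jensen's inequality and $s\le1$,
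$$\|w\|_{1+s}^{1+s}\le\frac1N\sum_vd_v\,\mathbb E_v\prod_{l=1}^Ld_{X_l}^{\,s}=\mathcal M_s .$$
The measure $d_v/N$ is stationary for the walk. Applying Hölder's inequality to the $L$ factors gives the second claim. ∎

Random graphs need not split into small parts. The next lemma replaces the partition by a sparse selection of sets that interfere little with each other.

**Lemma 5.** *Suppose Assumptions 1–3 hold and $S=\tilde A$. For every $\eta>0$ there are $\vartheta,c>0$ with the following property. Let $U_1,\dots,U_J$ be disjoint sets of common size $b\le\vartheta N/m$. Let $t$ be a profile with $\psi_t^{U_j}\ge\eta$ on $U_j$ for every $j$. Then, for the absolute, hinge and logistic losses,*
$$\mathcal E_m(\tilde A)\ge c\min\{Jb/N,\ |t|^2/m\}.$$

*Proof.* Let $M=|t|^2$ and $J'=\min\{\lceil\vartheta J\rceil,\ M\lfloor\vartheta N/(mb)\rfloor\}$. The numbers $I_{ij}=\mathbf 1_{U_i}^\top\tilde A^{L+1}\mathbf 1_{U_j}$ are nonnegative. They sum to at most $Jb$, because $\|\tilde A\|=1$. A uniformly random selection of $J'$ sets therefore satisfies, in expectation,
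$$\sum_{i\ne j\text{ selected}}I_{ij}\le2\vartheta J'b.$$
Fix a selection satisfying this inequality. Let $U$ be its union and $\mu=|U|/N$. Distribute the selected sets among $M$ groups, each with at most $\vartheta N/m$ nodes.

Give group $g$ the feature $x^g$, and give all other nodes the feature zero. Draw $\sigma$ uniformly. Label group $g$ by $\sigma_g$, and label the other nodes by independent uniform signs.

On a selected set $U_j$, compare the output $f_\sigma$ with the output obtained when the features outside $U_j$ are erased. Lemma 4 and (1) give, for small $\vartheta$,
$$\sum_{v\in U}y_vf_\sigma(v)\ge(c\eta-C\vartheta)|U|\ge c\eta|U|/2,\qquad \sum_{v\in V}f_\sigma(v)^2\le C|U|.$$

For labels $\pm1$, each of the three losses has the form $\ell_0(yz)$. Here $\ell_0$ is convex and nonnegative, $\ell_0(0)\le1$, and $\ell_0(z)\le\ell_0(0)-c_0z+z^2$ with $c_0\in\{1/2,1\}$. For a small constant $\tau\in(0,1]$, we have $\tau f_\sigma\in\mathcal F$ and
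$$\mathbb ER_u(\tau f_\sigma)=\mathbb ER_N(\tau f_\sigma)\le\ell_0(0)-c_1\mu,$$
where $c_1>0$ does not depend on $\vartheta$.

The label of a test node is independent of the training labels unless the node lies in a group containing a labeled node. For a test node in $U$, this event has probability at most $\vartheta$. By convexity, every learner has expected test loss at least $\ell_0(0)-\vartheta\mu$. Taking $\vartheta\le c_1/2$ gives $\mathcal E_m\ge c_1\mu/2$. Finally, $\mu\ge\frac\vartheta2\min\{Jb/N,M/m\}$. ∎

Let $\Delta$ be a power of 4 and put $L'=\lceil L/2\rceil$. A *leaf* is a node with exactly one neighbor other than itself, so $d_v=2$. We use three configurations.

*Stars.* Let $U$ consist of $\Delta$ leaves of a hub $h$ with $d_h\le C\Delta$. Then $(\tilde A\mathbf 1_U)(h)\ge c\sqrt\Delta$. On $U$ we have $\tilde A(\sqrt\Delta\,\mathbf 1_{\{h\}})\ge c$ and $\tilde A\mathbf 1_U\ge1/2$. Take $t_l=\sqrt\Delta$ for odd $l$ and $t_l=1$ for even $l$. For odd $l$ we have $(\tilde A^l\mathbf 1_U)(h)\ge c\sqrt\Delta$, so the damping factor at $h$ is at least $c$. Follow the route $U,h,U,h,\dots$, using a loop in the last step if $L$ is even. This gives
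$$\psi_t^U\ge c\text{ on }U,\qquad|t|^2=\Delta^{L'}.\tag{5}$$

*Cliques of hubs.* Take a clique of $\Delta$ hubs, each with $\Delta$ leaves, and let $U$ be the set of all $\Delta^2$ leaves. Every hub has $d_h=2\Delta$. On the hubs, $\tilde A\mathbf 1_U=\sqrt\Delta/2$, and each step within the clique retains at least half of this value. A final step to a leaf multiplies it by $1/(2\sqrt\Delta)$. With $t_l=\sqrt\Delta$ for all $l$,
$$\psi_t^U\ge c\text{ on }U,\qquad|t|^2=\Delta^L.\tag{6}$$

*Isolated nodes.* Suppose at least $cN$ nodes are isolated. Apply Theorem 2 to the partition into singletons. Take $a$ to be the indicator of the isolated nodes, and $t=(1,\dots,1,t_L)$ with $\sqrt m\le t_L<2\sqrt m$. For the absolute loss this gives
$$\mathcal E_m(\tilde A)\ge c\,m^{-\alpha/2}.\tag{7}$$

### C.2 Proof of Theorem 3

**Upper bound.** We claim that for $0<s\le1$ with $L's<\beta$,
$$\mathbb E\mathcal M_s\le C\Big(\frac1N\sum_i\theta_i^{1+L's}\Big)^{L+2}\le C\Big(\frac{1+\beta}{\beta-L's}\Big)^{L+2}.\tag{8}$$
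The second inequality follows by comparison with an integral.

For the first, classify sequences $v_0,\dots,v_{L+1}$ by their pattern of coincidences. The number of patterns depends only on $L$. Fix a pattern with $j$ distinct nodes. The steps that reach a new node form a tree $T$ on these nodes.

Let $n_v$ count the positions $1\le l\le L$ at which $v_l=v$ and $v_{l+1}$ is new. Then $\deg_T(v)\le1+n_v$. Two consecutive positions cannot both be counted for $v$, so $n_v\le L'$. The weight of the walk is at most $\prod_vd_v^{-(1-s)n_v}$.

For a fixed assignment of distinct nodes to the pattern, all edges of $T$ are present with probability at most $CN^{1-j}\prod_v\theta_v^{1+n_v}$. Conditionally on this event, $d_v$ stochastically dominates $1+\mathrm{Bin}(N-1,p)$ with $p=\min\{1,\zeta\theta_v/N\}$. Therefore
$$\mathbb E[d_v^{-L}\mid T\text{ present}]\le L!\,(Np)^{-L}\le C\theta_v^{-L}.$$
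Since $\sum_v(1-s)n_v\le L$, Hölder's inequality bounds the conditional expected weight by $C\prod_v\theta_v^{-(1-s)n_v}$. So the assignment contributes at most $CN^{-j}\prod_v\theta_v^{1+L's}$ to $\mathbb E\mathcal M_s$. Summing over assignments and patterns proves (8).

Put $s_*=\min\{\alpha/(2-\alpha),\beta/L'\}$, so that $r=s_*/(1+s_*)$. Take $s=(1-1/\log m)s_*$. By (8) and Markov's inequality, $\mathcal M_s\le C(\log m)^{L+3}$ with probability at least $1-1/\log m$. Also $m^{-s/(1+s)}\le e\,m^{-r}$. Proposition 1 and Theorem 1 give the upper bound.

**Lower bound.** Let $\Delta$ be the least power of 4 with $\Delta\ge m^{1/(\beta+L')}$. Then $\Delta=o(N/m)$ and $\Delta^{1+\beta}=o(N)$. Call $h$ a hub if $C_0\Delta\le\theta_h\le2C_0\Delta$, where $C_0$ is a constant chosen below. There are at least $cN\Delta^{-1-\beta}$ hubs.

A node $v>N/2$ has $\sum_{v'}p_{vv'}\le C$ and $\max_{v'}p_{vv'}=o(1)$. So the event $E_v$ that $v$ is a leaf of a given hub $h$ has probability at least $c\theta_h/N$, with $c$ independent of $C_0$. For two such nodes,
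$$\mathbb P(E_v\cap E_{v'})=\frac{\mathbb P(E_v)\,\mathbb P(E_{v'})}{1-p_{vv'}},\qquad p_{vv'}\le C/N.$$
Choose $C_0$ so that the expected number of these leaves is at least $2\Delta$. By Chebyshev's inequality, $h$ has at least $\Delta$ leaves and degree at most $C\Delta$ with probability $1-o(1)$, uniformly over hubs. By Markov's inequality, at least half the hubs have both properties with probability $1-o(1)$.

Leaves of different hubs are distinct. Lemma 5 and (5) give, for all three losses,
$$\mathcal E_m(\tilde A)\ge c\min\{\Delta^{-\beta},\Delta^{L'}/m\}\ge c\,m^{-\beta/(\beta+L')}.$$
Each $v>N/2$ is also isolated with probability at least $c$, and these events satisfy the same pairwise identity. So at least $cN$ nodes are isolated with probability $1-o(1)$. Then (7) supplies the other exponent. ∎

### C.3 Proof of Theorem 4

The upper bound follows from Theorem 1 and Proposition 1 with $s=\min\{\alpha/(2-\alpha),\beta/L\}$. The edgeless graph belongs to $\mathcal G_\beta$, so (7) gives the lower bound $c\,m^{-\alpha/2}$.

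Let $\Delta$ be the least power of 4 with $\Delta\ge m^{1/(\beta+L)}$. If $L=1$, use stars with $b=\Delta$ leaves. If $L\ge2$, use cliques of hubs with $b=\Delta^2$ leaves. In either case, one component has $\sum_vd_v^{1+\beta}\le2^{2+\beta}b\Delta^\beta$.

Take $J=\lfloor N/(2^{2+\beta}b\Delta^\beta)\rfloor$ such components, which occupy at most $N$ nodes, and leave the other nodes isolated. This graph belongs to $\mathcal G_\beta$. Since $b\le\Delta^L$ and $N\ge m^2$, we have $b=o(N/m)$ and $b\Delta^\beta=o(N)$. Hence $Jb/N\ge c\Delta^{-\beta}$ for large $m$. Lemma 5, with (5) or (6), gives for all three losses
$$\mathcal E_m(\tilde A)\ge c\min\{\Delta^{-\beta},\Delta^L/m\}\ge c\,m^{-\beta/(\beta+L)}.\qquad∎$$
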